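# Integrated Logistics Can Be Harder Than Its Parts: Facility Location and Network Design with Prices and Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravi and Sinha showed that opening facilities and connecting clients to them by cables can be approximated within the sum of the ratios for facility location and Steiner tree. We ask whether integration stays this cheap when each facility charges its own price per unit of demand, and the open facilities must obey quotas or, more generally, be independent in a matroid. Constant-factor algorithms are known if transport costs are linear, and also if there are no prices.

We show that the integrated problem has no $O(\log^{1-\epsilon} n)$-approximation for any $\epsilon>0$, unless NP has quasi-polynomial time algorithms. This holds on series-parallel graphs, with one uncapacitated cable type, no opening costs and a partition matroid. Demands are written in binary here. For unit demands our bound is $\log^{1/2-\epsilon} n$.

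We nearly match the first bound with a randomized $O(\log n)$-approximation for general graphs, any matroid and any number of cable types. Finally, we show that no constant factor is achievable even on a path, unless P = NP.

## 1 Introduction

A firm that decides where to produce must also decide how to ship. Ravi and Sinha [15] showed that, for approximation algorithms, taking the two decisions together costs little. With one type of truck and unit demands, they solve a facility location problem and a Steiner tree problem separately and then merge the solutions. The two approximation ratios simply add.

Now suppose that wages and energy costs vary from site to site, so that each plant has its own price per unit produced. Suppose also that the candidate sites fall into groups, by owner or by type of licence, and that only so many sites of each group may be used. Both halves of the problem remain easy. The location half, which has prices and quotas but linear transport costs, is a matroid median problem. The network half, which has quotas and shared trucks but no prices, also has a constant-factor approximation. Can the halves still be merged at a constant loss?

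We show that they cannot, and we determine the loss almost exactly for general demands. We call the integrated problem *facility location with prices and quotas* (PQFL for short). To our knowledge its approximability has not been studied.

### 1.1 Previous work

Besides the single-cable result above, Ravi and Sinha [15] gave an $O(k)$-approximation for $k$ cable types. They also treated the single-cable problem with a limit of $p$ facilities, opening up to $2p$. Gørtz and Nagarajan [7] respected the limit exactly in a closely related routing problem. The strongest result in this line is due to Zhao and Xiao [18]. They obtain a 174-approximation for any number of cable types, and a 2784-approximation under a matroid constraint. Nematollahi and Vaz [14] give an approximation scheme on trees for splittable demands. None of these models has prices.

With linear transport costs, a price is just an extra pendant edge. The problem is then matroid median, which has constant-factor algorithms by Krishnaswamy et al. [10] and Swamy [17].

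Without quotas, prices can be placed on edges leading to an artificial root. The $O(\log n)$-approximation for cost-distance by Meyerson, Munagala and Plotkin [13] then applies. Chen and Chen [3] obtain a constant factor for one cable type and soft facility capacities, which act like prices. Neither algorithm enforces quotas.

Our proofs borrow several ideas. The algorithm uses tree embeddings [5] in the manner of Awerbuch and Azar [2]. The main reduction composes set systems in the style of Lund and Yannakakis [12]. It follows the idea, from Halperin and Krauthgamer's hardness proof for group Steiner tree [8], of making coverage behave like a critical branching process. Its graphs resemble the diamond graphs of Imase and Waxman [9]. Nested scales were used by Chuzhoy et al. [4] to prove $\Omega(\log\log n)$ hardness for cost-distance, where edges have individual cost functions. In PQFL all edges have the same cost function per unit length.

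### 1.2 Our results

In Section 2 we give a randomized $O(\log n)$-approximation for PQFL with any matroid and any number of cable types. Only the transport cost of the optimum is multiplied by a logarithm. Its opening and per-unit costs are multiplied by 16.

Our main result, in Section 3, is that this ratio is nearly optimal when demands are written in binary. There is no $O(\log^{1-\epsilon}n)$-approximation unless NP has quasi-polynomial time algorithms. Under the Exponential Time Hypothesis there is no $o(\log n/(\log\log n)^3)$-approximation. Thus the constant factor of [18] for matroids cannot be extended to prices. The hard instances are series-parallel and have one uncapacitated cable type, no opening costs and a partition matroid. For unit demands, the exponent $1-\epsilon$ becomes $1/2-\epsilon$.

In Section 4 we show that it is NP-hard to achieve any constant factor on a path, even with unit demands. All our hardness results concern solutions that obey the quotas exactly.

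## 2 Facility location with prices and quotas

### 2.1 Problem definition

We are given a connected undirected graph $G=(V,E)$ with lengths $c_e>0$, a set $D$ of clients and a set $\mathcal F$ of facilities. Each client and each facility sits at a vertex, and several may share one. Put $n=|V|+|D|+|\mathcal F|$.

Client $v$ has a positive integer demand $d_v$. Facility $j$ has an opening cost $\phi_j\ge0$ and a *price* $\pi_j\ge 0$. A matroid on $\mathcal F$ of positive rank is given by an independence oracle. Quotas on disjoint groups of facilities form a partition matroid.

As in [15], cable type $i\in\{1,\dots,k\}$ has a fixed cost $\sigma_i\ge0$ and a variable cost $\delta_i\ge0$. Carrying $x$ units of flow over a unit of length costs
$$f(x)=\min_i(\sigma_i+\delta_ix)\quad (x>0),\qquad f(0)=0 .$$
The function $f$ is nondecreasing, concave and subadditive, and $f(x)/x$ is nonincreasing. All numbers are rational and written in binary.

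A solution opens an independent set $S\subseteq\mathcal F$ and routes the demand of each client $v$ along a path to some $j(v)\in S$. Let $x_e$ be the total demand crossing $e$. The objective is the sum of the *production cost* and the *transport cost*,
$$P=\sum_{j\in S}\phi_j+\sum_{v\in D}d_v\pi_{j(v)},\qquad T=\sum_{e\in E}c_ef(x_e).$$

### 2.2 Relation to other problems

For fixed $S$ the objective is concave in the path flows, so splitting demands would not lower the optimum. By subadditivity, neither would replacing $G$ by its metric completion.

A cable with capacity $u$ and cost $\sigma$ per copy can be modelled by the type $(\sigma,\sigma/u)$, at a loss of a factor of two (see [18]). Hence PQFL covers the problems of [15]. Our hardness results use only $f(x)=1$ for $x>0$. This is exactly a single cable whose capacity is at least the total demand.

If $f$ is linear, PQFL is the *matroid median* problem with opening costs. There one chooses an independent set of facilities in a metric space, minimizing opening costs plus demand-weighted distances to the nearest open facility. Swamy [17] gives a polynomial-time 8-approximation for it.

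### 2.3 Lower bounds

Fix an optimal solution with costs $P^*$ and $T^*$, edge loads $x^*_e$ and assignment $j^*$.

We use the embedding of Fakcharoenphol, Rao and Talwar [5]. In polynomial time it produces a random rooted tree $\mathcal T$ with leaf set $V$. All leaves have the same depth, and edge lengths double from each level to the one above. Distances between leaves are at least their distances in $G$, and in expectation at most $O(\log n)$ times larger.

A client or facility is *in* a node $C$ of $\mathcal T$ if it sits at a leaf of the subtree of $C$. Let $m_C$ be the total demand in $C$. For a non-root node $C$, let $w_C$ be the length of the edge above $C$. Let $x_C$ be the total demand of the clients $v$ for which exactly one of $v$ and $j^*(v)$ is in $C$.

**Lemma 1** $\;\mathbb E\big[\sum_C w_Cf(x_C)\big]=O(\log n)\,T^*$.

**Proof:** Every client counted in $x_C$ uses an edge of $G$ with exactly one end in $C$. So $f(x_C)$ is at most the sum of $f(x^*_e)$ over these edges. Multiply by $w_C$ and sum over $C$. The coefficient of $f(x_e^*)$ is the distance in $\mathcal T$ between the ends of $e$, whose expectation is $O(\log n)c_e$. □

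We now define an *auxiliary instance* of matroid median. Its metric is $\mathcal T$, with the edge above $C$ given the new length
$$\theta_C=4w_Cf(m_C)/m_C \qquad(\theta_C=0\text{ if }m_C=0).$$
Clients stay at their leaves. For every facility $j$ and every node $C$ containing it, we create a copy $(j,C)$. The copy has opening cost $\phi_j$ and hangs from $C$ by an edge of length $\pi_j$. Copies of the same facility are parallel elements of the matroid.

**Lemma 2** *The auxiliary instance has a solution of cost at most $P^*+4\sum_Cw_Cf(x_C)$.*

**Proof:** Let $D_j$ be the set of clients that the optimum assigns to $j$. If $D_j\neq\emptyset$, let $C_j$ be the lowest node that contains $j$ and at least half the demand of $D_j$. Open $(j,C_j)$ and assign $D_j$ to it. The opened copies are independent. Their opening costs and pendant edges contribute at most $P^*$.

Let $y_C$ be the demand that now crosses the edge above $C$. Suppose $D_j$ has demand $\alpha$ in $C$ and demand $\beta$ outside $C$.

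- If $j$ is not in $C$, then $D_j$ contributes $\alpha$ to each of $y_C$, $m_C$ and $x_C$.
- If $j$ is in $C$, then $D_j$ contributes $\alpha$ to $m_C$ and $\beta$ to $x_C$. By the choice of $C_j$, it contributes $\min(\alpha,\beta)$ to $y_C$.

Hence $y_C\le\min(m_C,x_C)$. Since $f(x)/x$ is nonincreasing, $\theta_Cy_C\le4w_Cf(y_C)\le4w_Cf(x_C)$. □

### 2.4 Algorithm

The auxiliary instance charges a bulk rate on every edge, which is realistic only where a large share of the demand below travels together. We therefore keep its facilities but change its assignment. Demand leaves a subtree only if at least half of the subtree's demand did so in the auxiliary solution. Figure 1 gives the details.

> **Algorithm PQFL**
>
> **Embedding phase:**
> - Sample $\mathcal T$. For every node $C$, choose a vertex $r(C)$ in $C$.
>
> **Location phase:**
> - Run the algorithm of [17] on the auxiliary instance.
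> - Open the set $S$ of facilities that have an open copy.
> - Let $a(v)\in S$ be the facility whose copy serves $v$.
> - Let $o_C$ be the demand of the clients $v$ in $C$ with $a(v)$ not in $C$.
> - Call $C$ *exporting* if $m_C>0$ and $o_C\ge m_C/2$.
> - If $m_C>0$ and $C$ is not exporting, let $j_C$ be a facility of $S$ in $C$ of least price.
>
> **Routing phase:**
> - Serve the clients at each non-exporting leaf $C$ from $j_C$.
> - Process the exporting nodes $C$ bottom-up. Let $C'$ be the parent of $C$. Take the unserved demand in $C$, which is now at $r(C)$, and ship it along a shortest path of $G$:
>   - to $r(C')$ if $C'$ is exporting;
>   - to $j_{C'}$ otherwise.

*Figure 1: Algorithm for PQFL*

### 2.5 Analysis

The set $S$ is independent. Each $j_C$ exists, because more than half of the demand in $C$ is assigned by $a$ within $C$. The root is not exporting, so every client $v$ is served. Its facility is $j_{C(v)}$, where $C(v)$ is the lowest non-exporting node containing $v$.

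**Lemma 3** $\;\sum_vd_v\pi_{j_{C(v)}}\le2\sum_vd_v\pi_{a(v)}$.

**Proof:** Fix $t\ge0$, and consider the maximal nodes among those $C(v)$ with $\pi_{j_{C(v)}}>t$. Their subtrees are disjoint and contain every client that now pays a price above $t$. In each of them, all facilities of $S$ have price above $t$, and $a$ assigns more than half of the demand to these facilities. So the demand paying more than $t$ has at most doubled. Integrate over $t$. □

**Lemma 4** *The transport cost is at most $2\sum_C\theta_Co_C$.*

**Proof:** The shipment of an exporting node $C$ has size at most $m_C$. It travels between two leaves under the parent of $C$, so its length is at most $2(w_C+w_C/2+\cdots)\le4w_C$. Its cost is therefore at most $4w_Cf(m_C)=\theta_Cm_C\le2\theta_Co_C$. By subadditivity, the transport cost is at most the total cost of the separate shipments. □

**Theorem 1** *Algorithm PQFL runs in polynomial time and returns a feasible solution of expected cost at most $16P^*+O(\log n)\,T^*$.*

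**Proof:** If $v$ is in $C$ and $a(v)$ is not, then no copy of $a(v)$ lies below the edge above $C$. So $v$ crosses this edge in the auxiliary solution. That solution thus costs at least
$$\sum_{j\in S}\phi_j+\sum_vd_v\pi_{a(v)}+\sum_C\theta_Co_C .$$
By Lemmas 3 and 4, our solution costs at most twice as much. By Lemma 2 and the ratio 8 of [17], this is at most $16P^*+64\sum_Cw_Cf(x_C)$. Now apply Lemma 1. □

## 3 Hardness on series-parallel graphs

### 3.1 Overview of our approach

Quotas can force some facilities to close. Prices can then force a displaced client to pass nearby open facilities and travel a prescribed distance. We arrange this at $L$ geometric scales, so that each scale needs cables of total length $\Omega(1)$.

If a given formula is satisfiable, one path of length 1 serves all the scales. If it is not, a cable laid for one scale tends to visit the same groups repeatedly at finer scales. Its usefulness $i$ scales further down is only $O(1/i)$. It therefore serves $O(\log L)$ scales in all, and the total length must be $\Omega(L/\log L)$.

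### 3.2 Ranks

In the rest of the paper there are no opening costs, and $f(x)=1$ for $x>0$. The transport cost is then the total length of the edges used.

A *ranked instance* has special vertices called *sites*, each with a rank in $\{1,\dots,H\}$. Fix an integer $Q$ that is at least the number of sites. A site of rank $\ell$ holds
$$\text{one client of demand }Q^{2(H-\ell)}\quad\text{and one facility of price }Q^{-2(H-\ell)-1}.$$
The sites are partitioned into groups, and *in every group at least one facility must stay closed*. There are also unrestricted *free* facilities, of price 0 and rank 0. These constraints form a partition matroid. The next lemma shows that ranks act as priorities, in the sense of [11].

**Lemma 5** *If every client is served by a facility of rank at most its own, the production cost is at most 1. Otherwise it is at least $Q$.*

**Proof:** A client of rank $\ell$ pays $Q^{2(\ell'-\ell)-1}$ at a facility of rank $\ell'\ge1$, and nothing at a free facility. This is at most $1/Q$ if $\ell'\le\ell$, and at least $Q$ if $\ell'>\ell$. □

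### 3.3 A set system

A *label cover* instance consists of a $\Delta$-regular bipartite graph with $q$ vertices and edge set $\mathcal E$. Each vertex has at most $K$ possible labels, and the right vertices have label set $\Sigma=\{0,1\}^r$. Each edge $e=(a,b)$, with $a$ on the left, has a map $\psi_e$ from the labels of $a$ to $\Sigma$. A labeling $\lambda$ *satisfies* $e$ if $\psi_e(\lambda(a))=\lambda(b)$.

We use the following consequence of the PCP theorem [1] and parallel repetition [16], in the regular form given by Feige [6].

**Fact.** *For $0<\eta\le1/2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\eta))}$ into a label cover instance with $\Delta,K\le(1/\eta)^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

(The two sides in [6] have different degrees. To equalize them, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves both cases.)

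Let $\Omega\subseteq\{\pm1\}^\Sigma$ be closed under negation, and put $U=\mathcal E\times\Omega$. For a left vertex $a$ with label $\alpha$, and a right vertex $b$ with label $\beta$, define
$$X(a,\alpha)=\{(e,\omega):a\in e,\ \omega_{\psi_e(\alpha)}=+1\},\qquad X(b,\beta)=\{(e,\omega):b\in e,\ \omega_\beta=-1\}.$$
Each set has $\Delta|\Omega|/2=|U|/q$ elements, and every element lies in some set. A labeling *selects* $q$ sets, one for each vertex. If it satisfies every edge, these sets partition $U$.

In this section $\Omega$ consists of the $2|\Sigma|$ vectors $\omega_\beta=\pm(-1)^{\langle\xi,\beta\rangle}$, for $\xi\in\{0,1\}^r$. Thus $\mathbb E_\omega[\omega_\beta\omega_{\beta'}]=0$ whenever $\beta\ne\beta'$. We fix an integer $L\ge1$ and take $\eta=1/(2L^2)$.

We measure coverage with the functions
$$g_h(s)=1-\big(\max\{0,\,1-s/h\}\big)^2\qquad(h\ge1).$$
Each $g_h$ is concave and differentiable, has $g_h(0)=0$, and has slope at most $2/h$ on $[0,\infty)$. On nonnegative integers, $g_1$ is the indicator of $s\ge1$.

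**Lemma 6** *Suppose the formula is unsatisfiable. Take $s\ge0$ labelings, not necessarily distinct. Let $M(x)$ be the number of sets they select that contain $x$, counted with multiplicity. If $h\in[1,L]$ is a multiple of $1/16$, then for uniform $x\in U$,*
$$\mathbb E_x\,g_h(M(x))\le g_{h+1/16}(s).$$

**Proof:** If $s>h$, then $s\ge h+1/16$ and the right side is 1. So assume $s\le h$.

Fix an edge $e=(a,b)$. Let $A_\beta$ count the given labelings $\lambda$ with $\psi_e(\lambda(a))=\beta$, and let $A'_\beta$ count those with $\lambda(b)=\beta$. Then
$$M(e,\omega)=s+Z,\qquad Z=\tfrac12\sum_\beta(A_\beta-A'_\beta)\,\omega_\beta .$$
For uniform $\omega$, the variable $Z$ is symmetric about 0, and $\mathbb E Z^2=\frac14\sum_\beta(A_\beta-A'_\beta)^2$. If $A$ and $A'$ have disjoint supports, this is at least $\frac14\sum_\beta(A_\beta+A'_\beta)=s/2$.

If the supports meet, then $e$ is satisfied by the left half of one given labeling combined with the right half of one. There are $s^2$ such combinations, so this happens for at most a fraction $s^2\eta\le1/2$ of the edges. Averaging over edges gives $\mathbb E_xZ^2\ge s/4$.

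To the left of $s$, the function $g_h$ is a quadratic with second derivative $-2/h^2$. To the right, it lies below its tangent at $s$. Hence for $z\ge0$,
$$\tfrac12\big(g_h(s-z)+g_h(s+z)\big)\le g_h(s)-z^2/(2h^2).$$
By the symmetry of $Z$, we get $\mathbb E_x\,g_h(M(x))\le g_h(s)-s/(8h^2)$.

Finally, for $h'\ge h$ the derivative of $g_{h'}(s)$ with respect to $h'$ is at least $-2s/h^2$. So $g_{h+1/16}(s)\ge g_h(s)-s/(8h^2)$. □

### 3.4 Construction

Put $B=2|U|$. A *type* of depth $\ell$ is a word of length $\ell$ over the alphabet $U\times\{0,1\}$, so there are $B^\ell$ types of depth $\ell$. We define two-terminal graphs, called *pieces*, by recursion on their type.

A piece whose type has depth $L$ is a single edge of length $B^{-L}$. A piece whose type $\tau$ has depth $\ell<L$ is built from fresh subpieces in four steps.

1. A *link* for $x\in U$ is a piece of type $\tau(x,0)$ in series with a piece of type $\tau(x,1)$. Their common terminal is a site of rank $\ell+1$, belonging to the group $(\tau,x)$.
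2. The *branch* for a vertex $a$ and a label $\alpha$ consists of one link for each $x\in X(a,\alpha)$, in series.
3. The *block* for $a$ consists of its branches, in parallel.
4. The piece consists of the $q$ blocks, in series.

The graph $G$ is one piece of the empty type, with a free facility at one terminal. It is series-parallel, and all its edges have equal length. Every type and every group occurs in it. We take $H=L$ and let $Q$ be the number of sites, so $Q\ge L$.

A piece has at most $KB$ immediate subpieces. Hence $n=O((KB)^L)=N^{O(L\log(L+1))}$. Demands and prices have $O(L\log n)$ bits.

A simple path between the terminals of a piece of depth $\ell<L$, staying inside it, chooses one branch in each block. It thereby defines a labeling, and it passes through exactly $B$ subpieces. By induction, its length is $B^{-\ell}$.

### 3.5 Analysis

**Lemma 7** *If the formula is satisfiable, there is a solution of cost at most 2.*

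**Proof:** Take the path between the terminals of $G$ that follows a satisfying labeling in every piece it enters. The selected sets partition $U$. By induction on depth, the path passes through exactly one piece of each type and exactly one site of each group.

Close the facilities at these sites, and send their clients along the path to the free facility. Serve every other client at its own site. The transport cost is at most 1. By Lemma 5, so is the production cost. □

Now consider any solution of cost less than $Q$, with transport cost $T$. Call a piece *crossed* if the edges used inside it connect its terminals. Let $s_\tau$ be the number of crossed pieces of type $\tau$.

**Lemma 8** *For $1\le\ell\le L$, at least half of the types $\tau$ of depth $\ell$ have $s_\tau\ge1$.*

**Proof:** Consider a group $(\tau,x)$ of rank $\ell$, and a site in it whose facility is closed. All other facilities in the interior of that site's link have rank greater than $\ell$. By Lemma 5, the site's client must reach an end of the link. So it crosses a piece of type $\tau(x,0)$ or $\tau(x,1)$. These pairs partition the types of depth $\ell$. □

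For each crossed piece of depth less than $L$, fix one branch in every block such that all subpieces on it are crossed. Call these $B$ subpieces *inherited*. A crossed piece that is not inherited is *new*. Let $\nu_\ell$ be the number of new pieces of depth $\ell$, divided by $B^\ell$.

**Lemma 9** $\;T\ge\sum_{\ell=0}^L\nu_\ell$.

**Proof:** Start from a new piece of depth $\ell$ and repeatedly pass to the inherited subpieces. This yields $B^{L-\ell}$ used edges, of total length $B^{-\ell}$. Each edge arises from only one new piece, namely the smallest new piece containing it. □

**Lemma 10** *If the formula is unsatisfiable, every solution costs at least $L/(64\ln(L+1))$.*

**Proof:** Since $Q\ge L$, we may assume the cost is less than $Q$. Let $\Phi_\ell(h)$ be the average of $g_h(s_\tau)$ over the types $\tau$ of depth $\ell$.

Fix a type $\tau$ of depth $\ell-1$. Its $s_\tau$ crossed pieces define $s_\tau$ labelings through their fixed branches. Let $M$ be as in Lemma 6 for these labelings. For $i\in\{0,1\}$, exactly $M(x)$ pieces of type $\tau(x,i)$ are inherited. Each new piece of that type raises $g_h$ by at most $2/h$. Averaging over $\tau$, $x$ and $i$, and applying Lemma 6, we obtain
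$$\Phi_\ell(h)\le\Phi_{\ell-1}(h+1/16)+2\nu_\ell/h$$
for every multiple $h$ of $1/16$ in $[1,L]$. Also $\Phi_0(h)\le2\nu_0/h$ for all $h\ge1$.

We unroll this recurrence from $h=1$, which uses it only for $h\le1+(L-1)/16\le L$. Together with Lemma 8, this gives
$$\frac12\le\Phi_\ell(1)\le\sum_{i=0}^{\ell}\frac{32\,\nu_{\ell-i}}{16+i}\qquad(1\le\ell\le L).$$
Summing over $\ell$ and using Lemma 9,
$$\frac L2\le32\,T\sum_{i=0}^L\frac1{16+i}\le32\,T\ln\frac{L+16}{15}\le32\,T\ln(L+1).\qquad\square$$

**Theorem 2** *Consider PQFL on series-parallel graphs with equal edge lengths, one uncapacitated cable type, no opening costs and a partition matroid. For every fixed $\epsilon>0$, no polynomial-time algorithm achieves*

*(a) a constant ratio, unless* P = NP*;*

*(b) ratio $O(\log^{1-\epsilon}n)$, unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$*;*

*(c) ratio $o(\log n/(\log\log n)^3)$, unless 3SAT can be solved in time $2^{O(N^\gamma)}$ for every $\gamma>0$.*

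*For unit demands, (a) still holds, and (b) holds with exponent $1/2-\epsilon$.*

**Proof:** Lemmas 7 and 10 give a gap of $\Omega(L/\log L)$ on instances with $\log n=O(L\log L\log N)$. The reduction takes time $N^{O(L\log L)}$.

For (a), let $L$ be a large constant.

For (b), let $L=\lceil(\log N)^{2/\epsilon}\rceil$. The reduction is quasi-polynomial, and $\log n=O(L^{1+\epsilon/2}\log L)$. So $\log^{1-\epsilon}n=o(L/\log L)$.

For (c), let $L=\lceil N^{\gamma/2}\rceil$. Then $\log n=O(L\log^2L)$, so $\log n/(\log\log n)^3=O(L/\log L)$. Polynomial time in $n$ is time $2^{O(N^\gamma)}$.

For unit demands, replace each client $v$ by $d_v$ clients at the same vertex. By Section 2.2, the optimum does not change. The size grows to at most $n^{2L+1}$, which is polynomial for constant $L$. With $L$ as in (b), the logarithm of the new size is $O(L^{2+\epsilon/2}\log L)$. Its $(1/2-\epsilon)$-th power is $o(L/\log L)$. □

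The same statements hold for randomized algorithms, under the randomized versions of the assumptions.

## 4 Hardness on a path

The algorithm of Section 2 loses only a constant once the metric is a tree with doubling edge lengths. We now show that this does not extend to all trees.

### 4.1 Construction

Call a set cover instance *$L$-colored* if its elements have colors in $\{1,\dots,L\}$ and no set contains two elements of the same color. The following lemma is the argument of [12], applied to label cover of bounded degree.

**Lemma 11** *For every $t\ge1$ there is a constant $L$ such that, given an $L$-colored set cover instance and an integer $q$, it is NP-hard to distinguish whether the optimum is at most $q$ or greater than $tq$.*

**Proof:** Use the set system of Section 3.3 with $\Omega=\{\pm1\}^\Sigma$ and a constant $\eta<1/(32t^2)$. Set sizes are bounded by a constant, and so is the number of sets containing any one element. Greedy coloring therefore uses a constant number of colors. A satisfiable formula gives a cover by $q$ sets.

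Conversely, take a cover by at most $tq$ sets. Give each vertex the list of labels of its chosen sets. For an edge $e=(a,b)$, let $\omega$ be $+1$ exactly on the list of $b$. No chosen set of $b$ contains $(e,\omega)$. Hence $\psi_e$ maps some label on the list of $a$ into the list of $b$.

At most $q/4$ vertices have lists longer than $4t$, and they touch at most half of the edges. Choosing a random label from each list therefore satisfies an expected fraction of at least $1/(32t^2)>\eta$ of the edges. So the formula is satisfiable. □

Given an $L$-colored instance with universe $U$ and optimum $\mathrm{SC}$, put $R=2L$. Take one segment of length 1 for each set $X$, and lay the segments end to end. Place vertices at all multiples of $R^{-L}$, and a free facility at every integer point.

A position $\xi\in(0,1)$ has *level* $\ell$ and *digit* $i$ if the last nonzero digit of its base-$R$ expansion is in place $\ell$ and equals $i$. For each $x\in X$ of color $\ell$, place a site at every position $\xi$ of level $\ell$ in the segment of $X$. This site has rank $R\ell+i$, where $i$ is the digit of $\xi$, and it belongs to the group $(x,\xi)$.

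Let $H=R(L+1)$, and let $Q$ be the number of sites plus the number of sets.

### 4.2 Analysis

**Lemma 12** *The optimum of this PQFL instance lies between $\mathrm{SC}/2$ and $\mathrm{SC}+1$.*

**Proof:** For the upper bound, take an optimal cover. Close all sites in its segments, and send their clients along those segments to free facilities. Serve the other clients at their own sites. Every group has a closed site, and by Lemma 5 the cost is at most $\mathrm{SC}+1$.

For the lower bound, we may assume that the cost is less than $Q$, since $Q\ge\mathrm{SC}$. Let $T$ be the transport cost.

Fix an element $x$ of color $\ell$, and an interval of $[0,1]$ between consecutive multiples of $R^{-(\ell-1)}$. The positions $\xi_1<\dots<\xi_{R-1}$ of level $\ell$ divide this interval into cells $1,\dots,R$. For each $i$, choose a closed site in the group $(x,\xi_i)$. It lies in the segment of a set containing $x$. By Lemma 5, its client must pass every facility of greater rank. So the client either goes left through cell $i$, or goes right through all of the cells $i+1,\dots,R$.

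Let $i^*$ be the first index whose client goes right, or $R$ if there is none. Then every cell other than cell $i^*$ is used in the segment of some set containing $x$.

Now pick $\xi\in(0,1)$ uniformly at random, and take all sets whose segments are used at position $\xi$. The expected number of these sets is $T$. Each element is left uncovered with probability at most $1/R$. Adding one set for each uncovered element shows that $\mathrm{SC}\le T+|U|/R$. Sets have at most $L$ elements, so $|U|/R\le\mathrm{SC}/2$. Hence $T\ge\mathrm{SC}/2$. □

**Theorem 3** *Unless* P = NP*, PQFL has no constant-factor approximation on a path, even with unit demands, one uncapacitated cable type, no opening costs and a partition matroid.*

**Proof:** Lemmas 11 and 12 give a gap of at least $t/4$, for any constant $t$. Since $L$ and $H$ are constants, the path and the demands have polynomial size. Each client can therefore be replaced by clients of unit demand. □

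## 5 Open questions

For unit demands, the best possible ratio lies between $\log^{1/2-\epsilon}n$ and $O(\log n)$. The loss in our reduction comes from the large demands needed to make the production cost of the open sites negligible. We do not know whether an algorithm can exploit this.

On paths and trees we have ruled out a constant factor, but we have no better upper bound than Theorem 1.

Finally, the groups in our hard instances are scattered across the graph. It would be interesting to know whether a constant factor is possible when the groups are disjoint connected regions.
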